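# The Sharp Dimension for Fully Expressive Bilinear Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear decoders such as RESCAL and TuckER reconstruct all relations of a knowledge graph from one shared embedding of its $N$ entities. The latent dimension needed to reconstruct every knowledge graph was known to lie between roughly $N/32$ and $N$. We prove that it is $(1/\sqrt2+o(1))N$ whenever the number of relations tends to infinity and is $o(N)$. A random embedding, augmented by a bounded number of coordinates per relation, attains this value in the worst case.

## 1 Introduction

### 1.1 Background

A knowledge graph records which of $K$ relations hold between each ordered pair of $N$ entities. A bilinear decoder assigns a vector $z_i\in\mathbb R^f$ to each entity and a matrix $C_k$ to each relation. It accepts the triple $(i,k,j)$ when $z_i^\top C_kz_j$ is positive. RESCAL (Nickel et al., 2011) leaves the $C_k$ unconstrained. ComplEx (Trouillon et al., 2017), SimplE (Kazemi & Poole, 2018) and TuckER (Balažević et al., 2019) restrict their form or share parameters between them.

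The standard guarantee for these models is *full expressiveness*: in a large enough dimension, every assignment of truth values to triples can be decoded. This paper determines how large that dimension must be for the unconstrained decoder.

Section 2 defines the problem and states the main theorem. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 lists what remains open. The longer proofs are in the appendices.

### 1.2 Problem motivation

With $f=N$, one can give each entity a one-hot vector and store each adjacency matrix in $C_k$. This spends one parameter per triple, although only signs need to be correct. A linear classifier on points in general position can fit about two random labels per parameter (Cover, 1965), which suggests that $f^2=N^2/2$ might be enough.

Cover's theorem gives neither direction of this prediction. The features $z_i\otimes z_j$ are far from general position, since the $N$ features with a common subject span at most $f$ dimensions. Full expressiveness concerns every labeling, including highly structured ones. Finally, the embedding is trainable, so a lower bound must cover all embeddings at once.

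### 1.3 Notable related work

The closest work is by Wang, Gemulla and Li (2018). They show that RESCAL represents every ranking of entity pairs at $f=N$, and they raise the question of whether a smaller dimension can suffice. Using the sign rank bound of Alon, Frankl and Rödl (1985), they show that $f=\lfloor N/32-1\rfloor$ cannot even separate true triples from false ones. For separation, their upper bound is the minimum of $N$ and twice the sum of the rounding ranks of the relations. The later guarantees for TuckER and LowFER (Amin et al., 2020) also use entity dimension $N$.

The sign rank of one relation is at most $(1/2+o(1))N$ (Alon et al., 1985). It therefore cannot yield the lower bound proved here.

Our lower bound counts sign patterns in the tradition of Warren (1968), using a count of Lagrange critical points as in Nie & Ranestad (2009). Our upper bound draws on three further sets of ideas:

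- The iteration is of the orthogonal approximate message passing type (Ma & Ping, 2017; Rangan et al., 2019), with convergence proved through correlations of successive iterates as in Bolthausen (2014).
- Its analysis uses tree expansions (Bayati et al., 2015; Dudeja et al., 2023; Wang, Zhong & Fan, 2024; Jones & Pesenti, 2025) and the cactus structure of invariant random matrices (Cébron et al., 2024). We prove the version needed for a tensor square acting on deterministic signs.
- Treating sparse and spread vectors separately is familiar from Rudelson & Vershynin (2008).

### 1.4 Our Contributions

We prove matching bounds with leading constant $1/\sqrt2$. The lower bound holds for almost every knowledge graph, and it applies to every model that is a special case of RESCAL. The upper bound is an exact reconstruction of every knowledge graph. All but $O(K)$ of its coordinates are drawn without looking at the data. We also show that a constant fraction of the dimensions can be saved with exponentially many relations.

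## 2 Formalizing Full Expressiveness

We write $\circ$ for the entrywise product and $J$ for the all-ones matrix. Inequalities and scalar functions act on matrices entrywise.

**Definition 2.1.** A *knowledge graph* is a tuple $S_1,\dots,S_K\in\{\pm1\}^{N\times N}$. It is *decodable in dimension $f$* if there are $Z\in\mathbb R^{N\times f}$ and $C_1,\dots,C_K\in\mathbb R^{f\times f}$ such that
$$S_k\circ(ZC_kZ^\top)>0\qquad(k=1,\dots,K).$$
Let $f(N,K)$ be the least dimension in which every knowledge graph is decodable.

Allowing a separate threshold for each relation changes $f(N,K)$ by at most one, because a constant column can be appended to $Z$. TuckER with relation dimension $K$ realizes arbitrary $C_k$, so $f(N,K)$ is also its least fully expressive entity dimension.

Wang et al. (2018) also consider the stronger requirement of reproducing rankings together with their ties. That version has a short answer.

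**Proposition 2.2.** For $N\ge2$, some ranking with ties requires $f\ge N$.

*Proof.* Let $B_{ij}=1$ for $i\le j$ and $B_{ij}=0$ otherwise. A score matrix with the same ranking as $B$ equals $\lambda B+\nu J$ with $\lambda>0$. Suppose it equals $ZCZ^\top$, and let $Z^\top y=0$. Then $By=B^\top y=s\mathbf 1$ for some scalar $s$. Since $B$ is invertible and $Be_N=B^\top e_1=\mathbf 1$, we get $y=se_N=se_1$. Hence $y=0$, and $Z$ has rank $N$. ∎

Our main result concerns truth values.

**Theorem 2.3.** If $K\to\infty$ and $K/N\to0$, then
$$f(N,K)=\left(\frac1{\sqrt2}+o(1)\right)N.$$

It follows from Theorems 3.2 and 4.4.

## 3 Lower Bounds for Latent Dimension

For a fixed embedding, the decoder is linear in its parameters. The next lemma shows that training the embedding adds little when there are many relations.

**Lemma 3.1.** For $f\le N$, the number of knowledge graphs decodable in dimension $f$ is at most
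$$(3e^4K)^{N^2}\sum_{j\le Nf+Kf^2}\binom{KN^2}{j}.$$

*Proof.* See Appendix A. Each decodable graph is encoded by a critical point of a distance function, and these points are counted by Bézout's theorem. ∎

**Theorem 3.2.** For all $N$ and $K$,
$$\frac{f(N,K)^2}{N^2}\ \ge\ \frac12-\frac1K-\sqrt{\frac{\ln(3K)+4}{2K}}.$$

*Proof.* Let $f\le N$ and suppose that $s=\frac12-\frac1K-\frac{f^2}{N^2}$ is positive. Then $Nf+Kf^2\le(\frac12-s)KN^2$. By Lemma 3.1 and Hoeffding's inequality, the fraction of graphs decodable in dimension $f$ is at most
$$\exp\big(N^2[\ln(3K)+4-2s^2K]\big).\tag{1}$$
At $f=f(N,K)\le N$ this fraction is one, which gives the bound. If $s\le0$, the bound is immediate. ∎

**Remark 3.3.** Fix $a<1/\sqrt2$. For large $K$, (1) shows that only an $e^{-\Omega(KN^2)}$ fraction of knowledge graphs is decodable in dimension $\lfloor aN\rfloor$.

## 4 Reconstruction from Random Embeddings

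For an $N\times N$ matrix $M$, let $\langle M\rangle$ be the average of its entries, and set
$$\|M\|=\frac{\|M\|_F}{N},\qquad \|M\|_\square=\max_{x,y\in[-1,1]^N}\frac{|x^\top My|}{N^2}.$$
Fix $a\in(1/\sqrt2,1)$. Let $P$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^N$ of dimension $\lfloor aN\rfloor$. Define
$$\Pi M=M-PMP.$$
This is the part of a score matrix that the random embedding cannot express.

The proof has three ingredients. The first removes the coarse structure of a relation at bounded cost in rank. Call $W$ *$\theta$-flat* if
$$|W|\le5,\qquad\|W\|_\square\le\theta,\qquad\|W\circ W-J\|_\square\le\theta.$$

**Lemma 4.1.** For every $\theta>0$ there is $q$ with the following property. For all large $N$ and every sign matrix $S$, there are a $\theta$-flat $W$ and a matrix $L$ of rank at most $q$ such that $S\circ(W+L)\ge1$.

*Proof.* See Appendix B. ∎

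The second ingredient corrects a flat matrix until it is almost expressible. A fixed part $\kappa$ of the margin survives, however small the requested error is.

**Proposition 4.2.** There is $\kappa=\kappa(a)>0$ such that for every $\eta>0$ there are $\theta,c>0$ with the following property. For all large $N$, every sign matrix $S$ and every $\theta$-flat $W$, with probability at least $1-e^{-cN}$ there is $V$ satisfying
$$S\circ V\ge\kappa-1,\qquad\|\Pi(W+V)\|\le\eta.$$

*Proof.* See Appendix C. The correction comes from an iteration whose mean squared increments contract by the factor $(1-a^2)/a^2$. This factor is below one exactly when $a>1/\sqrt2$. ∎

A small error could still corrupt a few signs. The third ingredient rules out certificates of infeasibility that are concentrated on few entries.

**Proposition 4.3.** There are $\sigma,c>0$, depending only on $a$, with the following property. For all large $N$ and every sign matrix $S$, with probability at least $1-e^{-cN}$, every $Y$ with $S\circ Y\ge0$ and $PYP=0$ satisfies $\langle|Y|\rangle\ge\sigma\|Y\|$.

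*Proof.* See Appendix D. ∎

**Theorem 4.4.** For every $a\in(1/\sqrt2,1)$ there are $q,N_0$ such that
$$f(N,K)\le aN+2qK\qquad\text{for all }N\ge N_0\text{ and all }K.$$

*Proof.* Take $\kappa,\sigma$ as above and put $\eta=\kappa\sigma/2$. Take $\theta$ from Proposition 4.2 and $q\ge1$ from Lemma 4.1. Since $f(N,K)\le N$, we may assume $K\le N$.

Apply Lemma 4.1 to each $S_k$ to obtain $W_k,L_k$. By a union bound, for large $N$ a single $P$ satisfies both propositions for all $k$. Let $V_k$ be the resulting corrections. Let the columns of $Z$ be a basis for the sum of the range of $P$ and the row and column spaces of all the $L_k$. There are at most $aN+2qK$ columns.

Suppose no $C$ satisfies $S_k\circ(ZCZ^\top)>0$. By Gordan's theorem of the alternative, there is $Y\ne0$ with $S_k\circ Y\ge0$ that is orthogonal to every $ZCZ^\top$. In particular, $PYP=0$ and $\langle Y\circ L_k\rangle=0$. Since $S_k\circ(W_k+L_k+V_k)\ge\kappa$,
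$$\kappa\sigma\|Y\|\le\kappa\langle|Y|\rangle\le\big\langle Y\circ(W_k+L_k+V_k)\big\rangle=\big\langle Y\circ\Pi(W_k+V_k)\big\rangle\le\eta\|Y\|.$$
This contradicts the choice of $\eta$. ∎

### 4.1 Generalizations

Once $K$ is of order $N$, the matrices $L_k$ can no longer be absorbed cheaply. Some compression remains possible far beyond that point.

**Proposition 4.5.** There is $c>0$ such that $f(N,K)\le(1-c)N$ for all large $N$ and all $K\le e^{cN}$. If $NK\ge2^N$, then $f(N,K)=N$.

*Proof.* Take $\sigma$ from Proposition 4.3 at $a=3/4$. Let $P_0$ and $P$ project onto nested uniformly random subspaces of dimensions $\lfloor3N/4\rfloor$ and $\lfloor(1-\delta)N\rfloor$. Every sign matrix $S$ satisfies $\mathbb E\|S-PSP\|^2\le2(\delta+1/N)$. For small fixed $\delta$, the concentration bound (3) in Appendix C gives $\|S-PSP\|\le\sigma/2$ except with exponentially small probability.

For small $c$, a union bound makes this inequality, and Proposition 4.3 for $P_0$, hold for all $K$ relations. Let the columns of $Z$ span the range of $P$. A certificate $Y$ as in the previous proof has $PYP=P_0YP_0=0$, so
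$$\sigma\|Y\|\le\langle|Y|\rangle=\langle Y\circ(S_k-PS_kP)\rangle\le\sigma\|Y\|/2.$$
Thus no certificate exists.

If $NK\ge2^N$, let every sign vector occur as a column of some $S_k$. The column space of $Z$ must then meet every open orthant, so no nonzero vector is orthogonal to it. ∎

## 5 Conclusion

For $1\ll K\ll N$, bilinear decoders become fully expressive when each relation matrix has asymptotically one parameter for every two entity pairs. The worst knowledge graph and a typical one require the same dimension to leading order.

We have not determined the constant for bounded $K$, or for $K$ between order $N$ and $2^N/N$. The upper bound uses a regularity lemma, so it gives no useful estimate at practical values of $N$.

## Appendix A: Counting Decodable Graphs

*Proof of Lemma 3.1.* Collect the parameters into $x=(Z,C_1,\dots,C_K)\in\mathbb R^D$, where $D=D_1+D_2$, $D_1=Nf$ and $D_2=Kf^2$. Let $p_e(x)$ be the score of triple $e$. For thresholds $t\in\mathbb R^{KN^2}$, a point $x^\circ\in\mathbb R^D$ and a set $E$ of triples, consider the square system in $(x,\lambda)$
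$$p_e(x)=t_e\quad(e\in E),\qquad x-\sum_{e\in E}\lambda_e\nabla p_e(x)=x^\circ.\tag{2}$$
For almost every $(t,x^\circ)$, the following hold for all $E$.

1. The gradients $\nabla p_e(x)$, $e\in E$, are independent wherever $p_e(x)=t_e$ for all $e\in E$.
2. Every real solution of (2) is nonsingular, and hence isolated among the complex solutions.
3. No real solution of (2) has $p_e(x)=t_e$ for any $e\notin E$.

The first two statements follow from Sard's theorem. The third holds because the finitely many real solutions do not depend on $t_e$ for $e\notin E$.

Fix such a pair, with $t$ small enough that the closed set
$$R_S=\{x:S_e(p_e(x)-t_e)\ge0\text{ for all }e\}$$
is nonempty for every decodable graph $S$. Let $x$ be a point of $R_S$ nearest to $x^\circ$. By statement 1, at most $D$ constraints are active and the Karush–Kuhn–Tucker conditions hold. Thus $x-x^\circ=\sum_e\lambda_e\nabla p_e(x)$, where $S_e\lambda_e\ge0$ and $\lambda$ is supported on active constraints.

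Let $E$ be the support of $\lambda$. Then $(x,\lambda)$ solves (2) and determines $S$. Indeed, $S_e$ is the sign of $\lambda_e$ for $e\in E$, and by statement 3 it is the sign of $p_e(x)-t_e$ otherwise.

It remains to count solutions when $|E|=j$. Split the unknowns into the two groups $Z$ and $(C_1,\dots,C_K,\lambda)$. The $j$ constraints and the $D_2$ equations indexed by entries of the $C_k$ have bidegree at most $(2,1)$. The remaining $D_1$ equations have bidegree at most $(1,2)$. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $u^{D_1}v^{D_2+j}$ in
$$(2u+v)^{D_2+j}(u+2v)^{D_1}.$$
Evaluate at $u=1/K$, $v=1$. Since $D_1\le N^2$ and $D_2+j\le2KN^2$, this coefficient is at most
$$K^{D_1}(1+2/K)^{D_2+j}3^{D_1}\le(3e^4K)^{N^2}.$$
Summing over $|E|\le D$ proves the lemma. ∎

## Appendix B: Removing Coarse Structure

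*Proof of Lemma 4.1.* We use Szemerédi's regularity lemma in the form of Lovász & Szegedy (2007), and recall its proof since $S$ need not be symmetric.

Given partitions of the rows and columns, let $\bar S$ be the matrix of cell averages. The irregularity of a cell is the maximum of $|\sum x_iy_j(S-\bar S)_{ij}|$ over sign vectors $x,y$, with the sum taken over that cell. Put $\theta'=\theta/16$. If the irregularities sum to more than $\theta'N^2$, refine the partitions by all the maximizing vectors. The new averages $\bar S'$ satisfy $\langle|\bar S'-\bar S|\rangle>\theta'$, so
$$\|\bar S'\|^2-\|\bar S\|^2=\|\bar S'-\bar S\|^2>\theta'^2.$$
Starting from the trivial partitions, this stops within $\theta'^{-2}$ steps. We obtain at most $q=q(\theta)$ classes on each side and total irregularity at most $\theta'N^2$.

On a cell with average $s$, use continuity to choose $\lambda\in[0,2]$ such that
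$$\nu^2(1-s^2)+\lambda^2/4=1,\qquad\text{where }\nu=1+\lambda/2.$$
On this cell set $L=\nu s$, and draw the entries of $\Lambda$ independently and uniformly from $\{1,1+\lambda\}$. Put $W=S\circ\Lambda-L$. Then $\operatorname{rank}L\le q$, $|W|\le5$ and $S\circ(W+L)\ge1$. Moreover,
$$\mathbb EW_{ij}=\nu(S_{ij}-s),\qquad \mathbb EW_{ij}^2-1=-2\nu^2s\,(S_{ij}-s).$$
The coefficients are constant on cells and at most $8$ in absolute value. Hence $\mathbb EW$ and $\mathbb E(W\circ W)-J$ have cut norm at most $\theta/2$.

By Hoeffding's inequality and a union bound over $4^N$ pairs of sign vectors, $W$ and $W\circ W$ are within $\theta/2$ of their means in cut norm with probability tending to one. Any such outcome is $\theta$-flat. ∎

## Appendix C: Constructing the Correction

We prove Proposition 4.2. Set
$$\beta=\frac a{\sqrt{1-a^2}}>1,\qquad\mu=\sqrt{2/\pi},\qquad w_0=\sqrt{\beta^2-1+\mu^2},\qquad\kappa=1-\frac\mu{w_0}\in(0,1),$$
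and define
$$\Delta(P)=\min\{\|\Pi(W+V)\|:\ S\circ V\ge\kappa-1,\ \|V\|\le6\}.$$

Write $P=OP_*O^\top$, with $P_*$ fixed and $O$ uniform on $SO(N)$. Concentration on this group (Gromov & Milman, 1983) implies that every function $\Phi$ that is $\ell$-Lipschitz in $P$ for the operator norm satisfies
$$\Pr[\Phi>\operatorname{median}\Phi+t]\le C_0e^{-c_0Nt^2/\ell^2},\tag{3}$$
with absolute constants. We have $\|PMP-P'MP'\|\le2\|P-P'\|_{\rm op}\|M\|$, so $\Delta$ is $22$-Lipschitz.

It therefore suffices to prove that the median of $\Delta$ tends to zero along every sequence in which $N\to\infty$, $S$ is any sign matrix, and $W$ is $o(1)$-flat. Fix such a sequence for the rest of this appendix. All graphs below are fixed as $N$ grows.

### C.1 Graph sums

Define a symmetric operator on $N\times N$ matrices by
$$AM=\frac{PMP-a^2M}{a\sqrt{1-a^2}}.$$
Then $\|A\|_{\rm op}\le\beta$ and
$$\Pi A=-\beta\,\Pi.\tag{4}$$
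Regard $A$ as a matrix indexed by positions $e\in[N]^2$. Its off-diagonal entry at $((i,j),(i',j'))$ is a fixed multiple of $P_{ii'}P_{jj'}$.

By concentration on the sphere, all entries of $P-a\,\mathrm{Id}$ tend to zero uniformly, in probability. Also, for $e=(i,j)$,
$$(A^2)_{ee}=\frac{(1-2a^2)P_{ii}P_{jj}+a^4}{a^2(1-a^2)}.$$
Consequently,
$$\max_{e,e'}|A_{ee'}|\to0,\qquad\max_e\Big|\sum_{e'}A_{ee'}^2-1\Big|\to0.\tag{5}$$
These limits hold in probability and, by boundedness, in every $L^p$ with $p<\infty$.

Call a multigraph *overconnected* if two distinct vertices are joined by three edge-disjoint paths.

**Lemma C.1.** Let $\Gamma$ be a multigraph, possibly with loops, with $v$ vertices and $c$ components. Label its vertices by distinct elements of $[N]$. Then
$$\mathbb E\prod_{ij\in E(\Gamma)}P_{ij}=O(N^{c-v}).$$
If $\Gamma$ is overconnected, the bound improves to $O(N^{c-v-1})$.

*Proof.* Let $\Gamma$ have $m$ edges, and let $\tau$ pair the two halves of each edge. For pairings $\pi,\rho$ of the $2m$ half-edges, let $\ell(\pi,\rho)$ be the number of cycles in their union. The function $m-\ell$ is a metric on pairings.

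Write $P_{ij}=\sum_{l\le aN}O_{il}O_{jl}$ with $O$ Haar orthogonal. The Weingarten formula (Collins & Śniady, 2006) expresses the expectation as
$$\sum_{\pi,\rho}\mathrm{Wg}(\pi,\rho)\lfloor aN\rfloor^{\ell(\rho,\tau)},\qquad\mathrm{Wg}(\pi,\rho)=O(N^{\ell(\pi,\rho)-2m}).$$
Here $\rho$ is arbitrary, while $\pi$ pairs only half-edges at a common vertex. By the triangle inequality, each term is $O(N^{\ell(\pi,\tau)-m})$.

The pairing $\pi$ divides the edges into $\ell(\pi,\tau)$ closed trails. They are disjoint, and hence independent in the cycle space over $\mathbb F_2$. That space has dimension $m-v+c$, which proves the first bound.

If $\ell(\pi,\tau)=m-v+c$, every edge set with all degrees even is a union of these trails. Given three edge-disjoint paths $Q_1,Q_2,Q_3$ between two distinct vertices, both $Q_1\cup Q_2$ and $Q_1\cup Q_3$ would be such unions. So would their intersection $Q_1$, which has odd degree at its ends. This contradiction proves the second bound. ∎

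Let $H$ be a connected loopless multigraph. Give each vertex $v$ a deterministic weight matrix $\omega_v$ with uniformly bounded entries, and set
$$\operatorname{val}(H)=N^{-2}\,\mathbb E\sum_{\substack{\varphi:V(H)\to[N]^2\\\text{injective}}}\ \prod_{uv\in E(H)}A_{\varphi(u)\varphi(v)}\prod_v\omega_v(\varphi(v)).$$

**Lemma C.2.**

(a) If $H$ is overconnected, then $\operatorname{val}(H)\to0$.

(b) If $\|\omega_v\|_\square\to0$ for some $v$, then $\operatorname{val}(H)\to0$.

(c) If $H$ is a tree with every edge doubled and $\|\omega_v-J\|_\square\to0$ for all $v$, then $\operatorname{val}(H)\to1$.

*Proof.* Group the maps $\varphi$ by the pattern of equalities among their $2|V(H)|$ coordinates. For a given pattern, the edge product is a constant times the product in Lemma C.1. The graph $\Gamma$ is a quotient of two copies of $H$, one for row coordinates and one for column coordinates. It has $c\le2$ components, and the pattern contributes $O(N^{c-2})$. We may thus discard patterns in which a row coordinate equals a column coordinate.

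For (a), take two vertices joined by three edge-disjoint paths. By injectivity they remain distinct in at least one of the two copies. Hence $\Gamma$ is overconnected, and the pattern contributes $O(1/N)$.

For (b), the expected edge product is the same for all maps with a given pattern, by permutation invariance. The contribution is therefore $O(1)$ times the average of the product of weights. Up to $O(1/N)$, this average may be computed by labeling the blocks of the pattern independently and uniformly.

Condition on all labels except the row label $i$ and the column label $j$ of $v$. By injectivity, no other vertex uses both blocks. The product of weights is then $\omega_v(i,j)x_iy_j$ with bounded $x,y$, and its average is $O(\|\omega_v\|_\square)$.

For (c), part (b) and multilinearity allow all weights to be replaced by $J$. Sum out leaves one at a time. By (5), each summation gives $1+o(1)$ uniformly, even with the boundedly many occupied positions excluded. Bounded convergence finishes the proof. ∎

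### C.2 Trees and their Gaussian limits

From now on, a *tree* is a finite rooted tree in which no non-root vertex has exactly one child. A *branch* is a tree whose root has exactly one child. Every tree consists of branches joined at the root.

Give the root weight $J$, each non-root leaf weight $W$, and every other vertex weight $S$. Define a random matrix by
$$X_T(e)=\sum_{\substack{\varphi\text{ injective}\\\varphi(\mathrm{root})=e}}\ \prod_{uv\in E(T)}A_{\varphi(u)\varphi(v)}\prod_v\omega_v(\varphi(v)).$$

Attach an independent centered Gaussian $g_B$ to each isomorphism class of branches, with variance equal to the number of rooted automorphisms. For a tree $T$ with branches $B_1,\dots,B_d$, let $g_T$ be the Wick product of $g_{B_1},\dots,g_{B_d}$. We use two standard facts (Janson, 1997, Chapter 3).

- The expectation of a product of Wick products is the sum, over perfect matchings of the factors with no pair inside one Wick product, of the product of the matched covariances.
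- Wick products are multilinear, and the $d$-th Wick power of a standard Gaussian $g$ is the monic Hermite polynomial $\mathrm{He}_d(g)$.

**Lemma C.3.** For any trees $T_1,\dots,T_m$,
$$\mathbb E\langle X_{T_1}\circ\cdots\circ X_{T_m}\rangle\to\mathbb E[g_{T_1}\cdots g_{T_m}].$$

*Proof.* Sort the terms by which vertices of different trees receive the same position. The left side becomes a finite sum of values $\operatorname{val}(H)$. Each $H$ is obtained by gluing the trees at their roots and at some non-root vertices, with weights multiplying at glued vertices. Each edge belongs to exactly one tree, and we direct it away from the root in that tree. Discard every $H$ covered by Lemma C.2(a) or (b).

A remaining $H$ has no bridge. Otherwise, only the tree owning the bridge could reach its far side, and that side would contain an unglued leaf of weight $W$.

Let $Q$ be a cycle of $H$. Since $H$ is not overconnected, deleting the edges of $Q$ leaves a separate component $H_v$ for each vertex $v$ of $Q$. Suppose $H_v$ does not contain the root. Every tree meeting $H_v$ contains $v$ and enters it along an edge of $Q$.

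If only one tree does so, then $H_v$ is acyclic. Its edges would be bridges of $H$, so $H_v=\{v\}$. But then $v$ has exactly one child in that tree, which is excluded. Hence exactly two trees contain $v$, and both edges of $Q$ at $v$ point into $v$.

This applies to all but one vertex of $Q$. Thus $2(|Q|-1)\le|Q|$, and $|Q|=2$.

It follows that $H$ is a doubled tree in which every non-root vertex belongs to exactly two of the $T_i$. Its children belong to the same two. Such gluings correspond exactly to perfect matchings of branches from different trees, together with an isomorphism for each matched pair. All weights are $J$, $S\circ S=J$ or $W\circ W$, so each gluing contributes $1+o(1)$ by Lemma C.2(c). Their number is the Wick expectation. ∎

Write $M\approx M'$ if $\mathbb E\|M-M'\|^2\to0$. This relation is preserved by $A$, by $\Pi$, and by entrywise multiplication by $S$. Let $B_0$ be the branch with one edge. If $T$ has at least two branches, let $T^+$ be the branch obtained by placing a new root above its root.

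**Lemma C.4.** We have $AW\approx X_{B_0}$. If $T$ has at least two branches, then $A(S\circ X_T)\approx X_{T^+}$.

*Proof.* The first difference has entries $A_{ee}W(e)$, so (5) applies.

For the second, expand $\sum_{e'}A_{ee'}S(e')X_T(e')$. The terms in which no vertex of $T$ is placed at $e$ sum to $X_{T^+}(e)$. The terms placing the root $o$ at $e$ sum to $A_{ee}S(e)X_T(e)$. This is negligible by Cauchy–Schwarz, (5), and the fourth moment bound from Lemma C.3.

The remaining terms place some $v\ne o$ at $e$. For fixed $v$, their mean square is a finite sum of values $\operatorname{val}(H)$. Here $H$ consists of two copies of $T$, each with an extra edge $ov$, glued at $v$ and possibly elsewhere.

In the first copy, choose a child of $o$ whose subtree does not contain $v$. If that subtree avoids the second copy, it has an unglued leaf of weight $W$, and Lemma C.2(b) applies. Otherwise, $o$ and $v$ are joined by the extra edge, by the tree path, and by a path through that subtree and the second copy. These are edge-disjoint, so Lemma C.2(a) applies. ∎

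### C.3 The iteration

Let $g$ be a standard Gaussian. The function $|x|-\mu$ is even and has Gaussian mean zero. A finite truncation of its Hermite expansion therefore has the form $h=\sum_{d\ge2}h_d\mathrm{He}_d$, with
$$\mathbb Eh(g)^2\le1-\mu^2,\qquad\sum_dd\cdot d!\,h_d^2=\mathbb Eh'(g)^2\le1.\tag{6}$$
The remainder $r(x)=|x|-\mu-h(x)$ has arbitrarily small Gaussian $L^2$ norm when the truncation is long enough. Put $w=\sqrt{\beta^2-\mathbb Eh(g)^2}\ge w_0$.

Extend $X_T$, $g_T$ and $T^+$ linearly to formal combinations of trees. For a combination $B$ of branches, let $B^d$ be the multilinear expansion of $d$ copies joined at the root. Starting from $B_0$, define
$$B_{t+1}=\frac1\beta\Big(wB_0+\sum_dh_d\,(B_t^d)^+\Big),\qquad X_t=X_{B_t},\qquad g_t=g_{B_t}.$$

Both $\mathbb Eg_Tg_{T'}$ and $\mathbb Eg_{T^+}g_{T'^+}$ count the isomorphisms from $T$ to $T'$. Also, $g_{B_0}$ is independent of every $g_{T^+}$. By induction, the $g_t$ are jointly Gaussian with variance one, $g_{B_t^d}=\mathrm{He}_d(g_t)$, and
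$$\mathbb Eg_{t+1}g_{s+1}=\beta^{-2}\big(w^2+\mathbb Eh(g_t)h(g_s)\big).$$
Let $\rho_t=\mathbb Eg_tg_{t+1}$. Since $1-\rho^d\le d(1-\rho)$ on $[-1,1]$, (6) gives
$$1-\rho_{t+1}=\beta^{-2}\sum_dd!\,h_d^2(1-\rho_t^d)\le\beta^{-2}(1-\rho_t).$$
By Lemma C.3, for each fixed $t$,
$$\lim_{N\to\infty}\mathbb E\|X_t-X_{t+1}\|^2\le4\beta^{-2t}.\tag{7}$$

Expanding the square and applying Lemma C.3 also gives $\mathrm{He}_d(X_t)\approx X_{B_t^d}$. Set $F=wW+S\circ h(X_t)$. Lemma C.4 yields $AF\approx\beta X_{t+1}$. Applying $\Pi$ and using (4), we obtain
$$\Pi F\approx-\Pi X_{t+1}.\tag{8}$$

Define the correction
$$V=\frac1w\Big(X_t+S\circ(|X_t|-\mu J)\Big).$$
Since $S\circ X_t+|X_t|\ge0$, we always have $S\circ V\ge-\mu/w\ge\kappa-1$. Moreover, $w(W+V)=F+X_t+S\circ r(X_t)$. By (8),
$$w\,\Pi(W+V)\approx\Pi(X_t-X_{t+1})+\Pi\big(S\circ r(X_t)\big).$$

By Lemma C.3, all moments of a uniformly random entry of $X_t$ converge to those of $g$. Expectations of continuous functions of polynomial growth therefore converge as well. Together with (7), this gives
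$$\limsup_N\big(\mathbb E\|\Pi(W+V)\|^2\big)^{1/2}\le\frac{2\beta^{-t}+(\mathbb Er(g)^2)^{1/2}}{w_0},\qquad\limsup_N\big(\mathbb E\|V\|^2\big)^{1/2}\le\frac2\mu<3.$$

The first bound can be made arbitrarily small by choosing $h$ and $t$ before letting $N$ grow. By Markov's inequality, for any $\varepsilon>0$ we can arrange that each of the events $\|V\|>6$ and $\|\Pi(W+V)\|>\varepsilon$ eventually has probability below $1/4$. The median of $\Delta$ thus tends to zero, which proves Proposition 4.2. ∎

## Appendix D: Excluding Concentrated Certificates

We prove Proposition 4.3. Put $b=1/100$ and $\delta=ab/12$.

**Lemma D.1.** For a sufficiently small fixed $\varepsilon>0$, the following hold with probability $1-e^{-\Omega(N)}$, uniformly in $S$.

(i) Every principal submatrix of $P-a\,\mathrm{Id}$ of size at most $2\varepsilon N$ has operator norm at most $\delta$.

(ii) If $s$ is a row or column of $S$ and $s_iy_i\ge0$ for all but at most $\varepsilon N$ indices, then $\|Py\|_2\ge b\|y\|_2$.

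*Proof.* For a fixed unit vector $y$, concentration on the sphere gives $|y^\top Py-a|\le\delta/2$ except with probability $e^{-\Omega(\delta^2N)}$. Each support of size $\lfloor2\varepsilon N\rfloor$ has a $1/4$-net of its unit sphere with at most $9^{2\varepsilon N}$ points. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on such a net. A union bound proves (i) for small $\varepsilon$.

For (ii), realize the range of $P$ as the row space of an $m\times N$ standard Gaussian matrix $G$, where $m=\lfloor aN\rfloor$. Gordon's inequality (1988) states that every closed subset $\mathcal T$ of the unit sphere satisfies
$$\mathbb E\min_{y\in\mathcal T}\|Gy\|_2\ge\sqrt{m-1}-\mathbb E\max_{y\in\mathcal T}\xi^\top y,\qquad\xi\sim\mathcal N(0,\mathrm{Id}).$$
Fix $s$ and an exceptional set of size $\lfloor\varepsilon N\rfloor$. The admissible vectors $y$ form a convex cone, and the projection of $\xi$ onto it has mean squared length at most $(1/2+\varepsilon)N$. For $\varepsilon\le1/10$, the last expectation is therefore at most $\sqrt{0.6N}$.

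Since $\sqrt a-\sqrt{0.6}>0.06$, Gaussian concentration gives $\|Gy\|_2\ge0.03\sqrt N\|y\|_2$ throughout the cone. The failure probability is $e^{-\Omega(N)}$, at a rate independent of $\varepsilon$. For small $\varepsilon$, we may take a union bound over all $2N\binom N{\lfloor\varepsilon N\rfloor}$ cones. Finally, $\|G\|_{\rm op}\le3\sqrt N$ except with probability $e^{-N/2}$, and $\|Gy\|_2\le\|G\|_{\rm op}\|Py\|_2$. ∎

**Lemma D.2.** Suppose (i) and (ii) hold. If $S\circ Y\ge0$ and $Y$ has at most $\varepsilon^2N^2$ nonzero entries, then
$$\|Y\|_F\le C_1\|PYP\|_F,\qquad C_1=4+\frac{12}{ab}.$$

*Proof.* Let $I$ be the set of rows with more than $\varepsilon N$ nonzero entries, and let $I'$ be the corresponding set of columns. Each has size at most $\varepsilon N$. Write $Y=Y_1+Y_2+Y_3$, where $Y_1$ is the restriction to $I\times I'^c$ and $Y_2$ is the restriction to $I^c\times I'$. Every row and column of $Y_3$ has at most $\varepsilon N$ nonzero entries.

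Let $M$ consist of the rows of $PY$ indexed by $I$. Form $M'$ by replacing its entries on $I\times I'^c$ with those of $aY$. For each column $j\notin I'$, apply (i) to the union of $I$ and the support of that column of $Y$. This gives $\|M-M'\|_F\le\delta\|Y\|_F$.

Every row of $M'$ satisfies the hypothesis of (ii), with exceptional set $I'$. Hence
$$\|PYP\|_F\ge\|MP\|_F\ge b\|M'\|_F-\delta\|Y\|_F\ge ab\|Y_1\|_F-\delta\|Y\|_F.$$
The transposed argument applies to $Y_2$, so
$$\|Y_1\|_F+\|Y_2\|_F\le\frac2{ab}\|PYP\|_F+\frac16\|Y\|_F.\tag{9}$$

Decompose $Y_3$ into four blocks relative to $P$ and $\mathrm{Id}-P$, and apply (i) to its rows and columns. This gives
$$\|PY_3P\|_F^2\ge\|PY_3\|_F^2+\|Y_3P\|_F^2-\|Y_3\|_F^2\ge(2a-2\delta-1)\|Y_3\|_F^2\ge\tfrac14\|Y_3\|_F^2.$$
Thus $\|Y_3\|_F\le2(\|PYP\|_F+\|Y_1\|_F+\|Y_2\|_F)$. Combining this with (9),
$$\|Y\|_F\le\Big(2+\frac6{ab}\Big)\|PYP\|_F+\frac12\|Y\|_F,$$
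which proves the lemma. ∎

*Proof of Proposition 4.3.* Work on the event of Lemma D.1, and set $\sigma=\varepsilon/(2C_1+2)$. Suppose that $S\circ Y\ge0$, $PYP=0$, $\|Y\|=1$ and $\langle|Y|\rangle<\sigma$.

Let $Y'$ retain the entries of $Y$ whose absolute value exceeds $\sigma/\varepsilon^2$. There are at most $\varepsilon^2N^2$ of them, and
$$\|Y-Y'\|^2\le\frac\sigma{\varepsilon^2}\langle|Y|\rangle\le\frac{\sigma^2}{\varepsilon^2}.$$
Lemma D.2 now gives
$$1-\frac\sigma\varepsilon\le\|Y'\|\le C_1\|PY'P\|=C_1\|P(Y'-Y)P\|\le C_1\frac\sigma\varepsilon.$$
This contradicts the choice of $\sigma$. The claim for general $Y$ follows by scaling. ∎
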